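# UNIQUENESS AND BRANCHING OF TRAJECTORIES IN THE INTERIOR LINEARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

The continuous interior linearization method is studied for smooth convex programs satisfying Slater's condition. Its trajectories are proved to be unique for one constraint, for any number of affine constraints, and for almost all problems with two constraints. A quadratic problem in the plane, with a strongly convex objective, is constructed in which every point of an open set has a continuum of trajectories. For three constraints in dimension at least three, branching is shown to occur on an open set of problems. At simple points of tangency a criterion for branching is obtained, apart from borderline cases.

## 1. FORMULATION OF THE PROBLEM

We shall be concerned with the problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:\ g_i(x)\le0,\ i=1,\dots,m\}.\tag{1.1}$$

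We assume throughout that $f$ and the $g_i$ are convex and twice continuously differentiable on $\mathbb R^n$, that the minimum is attained, and that $g(\bar x)<0$ for some $\bar x$ (Slater's condition).

Antipin [1] proposed to solve (1.1) by projecting the gradient step onto a moving intersection of balls:

$$\begin{gathered}\dot x+x=\pi_{S(x)}(x-\alpha\nabla f(x)),\qquad x(0)=x^0\in\Omega,\\ S(x)=\{z:\ \tfrac12|z-x|^2+\alpha[\langle\nabla g_i(x),z-x\rangle+g_i(x)]\le0,\ i=1,\dots,m\}.\end{gathered}\tag{1.2}$$

Here $\pi$ is the Euclidean projection and $\alpha>0$. He proved convergence to a solution when the multipliers are bounded and

$$\alpha<\min\{2/L_0,1/L_1,\dots,1/L_m\},\tag{1.3}$$

where $L_0,L_1,\dots,L_m$ are Lipschitz constants of $\nabla f,\nabla g_1,\dots,\nabla g_m$. The discrete version is now known as the moving balls method [2, 3]. Flows of type (1.2) have recently been used for optimization with feasible iterates [4], as a modification of the safe gradient flow [5].

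Does the starting point determine the trajectory of (1.2)? In [1], uniqueness is justified for projection onto a fixed set, where the right-hand side is Lipschitz. For a moving set, parametric programming gives the Lipschitz property under a constant rank condition on the auxiliary problem [6]. Without such a condition, the solution of a strongly convex parametric program may fail to be Lipschitz [7], and a differential equation built from it may have several solutions [8]. These results do not decide the question for (1.2), whose dynamics and constraints are generated by the same convex functions.

In Section 2 we prove uniqueness under a condition that allows the right-hand side to be non-Lipschitz. It holds for all problems with affine constraints and almost all problems with two constraints. In Section 3 we show that uniqueness fails in general, however small the products $\alpha L_i$ are required to be. With three constraints and $n\ge3$, the failure can persist under all small perturbations of the data.

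## 2. CONDITIONS FOR UNIQUENESS

Multiplying $f$ and $g$ by $\alpha$ replaces $\alpha$ by one and leaves (1.2) unchanged. We therefore take $\alpha=1$ in the calculations. The process becomes $\dot x=v(x)$, where $v(x)$ solves

$$\min_d\{\langle\nabla f(x),d\rangle+\tfrac12|d|^2:\ F_i(x,d)\le0\ \ \forall i\},\qquad F_i(x,d)=g_i(x)+\langle\nabla g_i(x),d\rangle+\tfrac12|d|^2.\tag{2.1}$$

For $x\in\Omega$ and small $\theta>0$, the vector $d=\theta(\bar x-x)$ satisfies these constraints strictly. Near $x$, the multipliers therefore exist and are uniformly bounded, and $v$ is characterized by

$$\nabla f+v+\sum_ip_i(\nabla g_i+v)=0,\qquad p_i\ge0,\quad F_i(x,v)\le0,\quad p_iF_i(x,v)=0.\tag{2.2}$$

Passing to the limit in (2.2) shows that $v$ is continuous, and that the multipliers at nearby points are close to the set of multipliers at $x$. We write $I(x)=\{i:F_i(x,v(x))=0\}$.

Along a solution we have $dg_i/dt\le-g_i$, so it stays in $\Omega$. Since $d=0$ is then feasible in (2.1),

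$$df/dt\le-|\dot x|^2.\tag{2.3}$$

This excludes escape to infinity in finite time. By Peano's theorem, every $x^0\in\Omega$ has at least one trajectory, defined for all $t\ge0$. We call $x\in\Omega$ a *branching point* if two trajectories starting at $x$ coincide on no interval $[0,t_0]$, $t_0>0$. If there are no branching points, all trajectories are unique.

We next describe how the spheres $F_i(x,\cdot)=0$ intersect. Let $J$ be a non-empty set of indices for which the gradients $\nabla g_i(x)$ are affinely independent. With sums taken over $J$, put

$$y_J=\min\Big\{\Big|\sum c_i\nabla g_i\Big|^2-2\sum c_ig_i:\ \sum c_i=1\Big\},\qquad a_J=-\sum c_i\nabla g_i,\tag{2.4}$$

where $c=c(x)$ is the unique minimizer. The vectors $N_i=\nabla g_i+a_J$ satisfy $\sum c_iN_i=0$ and span the subspace $T_J$ generated by the differences $\nabla g_i-\nabla g_j$. Let $P_J$ be the orthogonal projector onto $T_J^\perp$, and put

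$$b_J=-P_J(\nabla f+a_J).$$

All these quantities are continuously differentiable in $x$.

The optimality conditions in (2.4) say that $F_i(x,a_J)$ is the same for all $i\in J$. Averaging with weights $c_i$ shows that its value is $-y_J/2$. Hence

$$F_i(x,a_J+w)=\tfrac12(|w|^2-y_J)+\langle N_i,w\rangle,\qquad i\in J.\tag{2.5}$$

The spheres thus intersect in the set $\{a_J+w:\ w\perp T_J,\ |w|^2=y_J\}$, and $y_J$ is its squared radius. Differentiating (2.4), we find

$$\nabla y_J=2\Big(a_J-\sum c_i\nabla^2g_i\,a_J\Big).\tag{2.6}$$

If a multiplier $p$ vanishes outside $J$, then applying $P_J$ to (2.2) gives

$$P_J(v-a_J)=b_J/s,\qquad s=1+\sum p_i.\tag{2.7}$$

By Carathéodory's theorem, $p$ can be chosen so that the vectors $\nabla g_i+v$ are linearly independent for $i$ in $J=\{i:p_i>0\}$. If $J$ is empty, then $v=v_\emptyset:=-\nabla f$. Otherwise the gradients indexed by $J$ are affinely independent and $v\ne a_J$, so that

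$$v=v_J:=a_J+\sqrt{y_J}\,\frac{b_J}{|b_J|},\qquad 0<\sqrt{y_J}\le|b_J|.\tag{2.8}$$

Whenever (2.8) holds, or $J=\emptyset$ and $v=v_\emptyset$, we say that $J$ *represents* $v$ at $x$. At points satisfying (2.8), the Jacobian is

$$Dv_J=\frac{b_J\,\nabla y_J^{\top}}{2|b_J|\sqrt{y_J}}+O(1).\tag{2.9}$$

The remainder is bounded near any point at which the gradients indexed by $J$ are affinely independent.

The Lipschitz property can therefore be lost when the intersection shrinks to a point. This happens even for affine constraints. Take

$$f=-6x_1+x_2^2/2,\qquad g_1=x_1-3/2,\qquad g_2=2x_1-5/2.$$

Let $x_1>0$ be small and let $s=-x_2/\sqrt{2x_1-x_1^2}$ be close to $3$. Then (2.2) holds with

$$v=\Big(1-x_1,\ \sqrt{2x_1-x_1^2}\Big),\qquad p=(3s-8-sx_1,\ 7-2s+sx_1)>0.$$

So $v$ is not Lipschitz near the strictly admissible point $x=0$. Such a singularity is harmless if the trajectory crosses the surface $y_J=0$ transversally.

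**Theorem 1.** *Let $x\in\Omega$ and $v=v(x)$. Suppose that either $v=0$ or both of the following conditions hold:*

(a) *every subfamily of the gradients $\nabla g_i$, $i\in I(x)$, that is affinely dependent at $x$ is affinely dependent at all nearby points;*

(b) *there are no real numbers $c_i$, $i\in I(x)$, such that*

$$\sum c_i=1,\qquad v=-\alpha\sum c_i\nabla g_i(x),\qquad |v|^2=\alpha\sum c_i\langle\nabla^2g_i(x)v,v\rangle.\tag{2.10}$$

*Then $x$ is not a branching point.*

**Theorem 2.** *Every $x^0\in\Omega$ has exactly one trajectory in each of the following cases:*

1. *$m=1$, with any $\alpha>0$;*
2. *all the $g_i$ are affine, with any $\alpha>0$;*
3. *all the differences $g_i-g_j$ are affine, and $\alpha L_1<1$.*

*Further, let $m=2$ and $f,g_1,g_2\in C^3$. For Lebesgue-almost all choices of $\alpha>0$ and of affine functions $\ell_0,\ell_1,\ell_2$, the same conclusion holds for the data $f+\ell_0$, $g_1+\ell_1$, $g_2+\ell_2$, provided that they satisfy the assumptions of Section 1.*

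Case 3 includes intersections of balls written as $|x-z^i|^2-R_i^2\le0$. Both theorems are proved in Appendix 1.

## 3. BRANCHING OF TRAJECTORIES

Condition (b) fails when the trajectory is tangent to a surface $y_J=0$. We now examine this situation for infinitely differentiable data and $\alpha=1$.

Let $g(x_*)<0$, $v_*=v(x_*)$ and $I=I(x_*)$. We omit the subscript $J=I$, and evaluate derivatives at $x_*$ unless stated otherwise. We call $x_*$ a *simple point of tangency* if:

- (S1) the gradients $\nabla g_i(x_*)$, $i\in I$, are affinely independent;
- (S2) $y(x_*)=0$ and $\langle\nabla y,v_*\rangle=0$;
- (S3) the multipliers at $x_*$ form a non-degenerate segment, at each end of which exactly one $p_i$, $i\in I$, vanishes;
- (S4) $b':=Db\,v_*\ne0$.

At such a point, $v_*=a(x_*)$ and $b(x_*)=0$ by (2.5) and (2.7). Up to a factor, the only linear relation among the $N_i$ is $\sum c_iN_i=0$. The segment of multipliers is therefore parallel to $c$, and is parametrized by $s=1+\sum p_i\in[s_1,s_2]$. The coordinate $p_j$ that vanishes at $s_1$ has $c_j>0$, and the one that vanishes at $s_2$ has $c_j<0$. For $s_1<s<s_2$, all the $p_i$, $i\in I$, are positive.

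Put $a'=Da\,v_*$ and $\nu=b'/|b'|$, and define

$$2\beta=\langle\nabla y,\nu\rangle,\qquad 2\gamma=\langle\nabla y,a'\rangle+\langle\nabla^2y\,v_*,v_*\rangle,\qquad r_1=\frac{|b'|}{s_2},\quad r_2=\frac{|b'|}{s_1}.\tag{3.1}$$

The behaviour at $x_*$ is governed by the equation

$$\rho^2-\beta\rho-\gamma=0.\tag{3.2}$$

Its roots describe the possible rates of growth of the radius $\sqrt y$ along trajectories on which all the constraints indexed by $I$ remain active in (2.1).

**Theorem 3.** *Let $f,g_i\in C^\infty$ and $\alpha=1$, and let $x_*$ be a simple point of tangency.*

1. *If (3.2) has a root $\rho\in(r_1,r_2)$ with $\rho<\beta/2$, then $x_*$ is a branching point, and a continuum of trajectories start from it. There are also smooth two-dimensional surfaces $\Sigma^+$ and $\Sigma^-$ of strictly admissible points such that every point of $\Sigma^+$ can be reached from $x_*$, and $x_*$ can be reached in finite time from every point of $\Sigma^-$.*
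2. *If (3.2) has no root $\rho\in[r_1,r_2]$ with $\rho\le\beta/2$, then $x_*$ is not a branching point.*

The first alternative occurs in a very regular problem. For $0<\varepsilon<1/2$ and $x\in\mathbb R^2$, let

$$\begin{gathered}f=(4\varepsilon-9)x_1-x_2+\frac{\varepsilon}{12}\big[x_1^2+(2x_1-x_2)^2\big],\\ g_1=3x_1-x_2-3,\qquad g_2=(1-\varepsilon)g_1+\varepsilon G,\qquad G=1-x_1-x_2+\frac{11x_1^2+x_2^2}{12}.\end{gathered}\tag{3.3}$$

**Theorem 4.** *In problem (3.3), $f$ is strongly convex, $\Omega$ is bounded by an ellipse, and $g_1<0$ throughout $\Omega$. One can take $L_i\le2\varepsilon$, so that $\alpha=1$ satisfies (1.3). For $\alpha=1$, there is a non-empty open set of strictly admissible starting points, each of which has a continuum of trajectories.*

Thus an open set is drawn into one point in finite time, and the trajectories then spread over an open set again. The gradients of the active constraints of (1.1) are linearly independent everywhere in this example. In fact, the branching is caused by a constraint that is nowhere active on $\Omega$: deleting $g_1$ leaves $\Omega$ unchanged and restores uniqueness, by Theorem 2.

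By Theorem 2, an example with two constraints is necessarily exceptional. With three constraints this is no longer so. For $n\ge3$, keep $g_1,g_2$ from (3.3) and put

$$\begin{gathered}g_3=g_1+x_3,\\ f=(4\varepsilon-13)x_1-x_2-x_3+\frac{\varepsilon}{12}\Big[x_1^2+(2x_1-x_2+x_3)^2+\sum_{k=3}^nx_k^2\Big].\end{gathered}\tag{3.4}$$

Again $f$ is strongly convex, and one can take $L_i\le2\varepsilon$.

**Theorem 5.** *Let $n\ge3$ and $0<\varepsilon<1/2$. There are a ball $U$ centred at the origin and a number $\eta>0$ with the following property. If a problem (1.1) with $m=3$ has $C^\infty$ data within $\eta$ of (3.4) in the norm of $C^3(U)$, and $|\alpha-1|<\eta$, then (1.2) has a strictly admissible branching point.*

In particular, branching occurs on an open set of problems with a strongly convex quadratic objective and three ellipsoidal constraints. Theorems 3–5 are proved in Appendix 2.

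## 4. RELATED POINTS OF VIEW

The representation of the solution of a parametric program by finitely many smooth functions, indexed by independent sets of active constraints, is taken from sensitivity theory [6]. Transversality is also a known substitute for the Lipschitz condition in uniqueness theorems; see, for example, [9]. In our setting, (2.6) turns transversality into a condition on the Hessians of the constraints, which holds automatically when they are affine.

For $m=n=2$, the equations $F_1(x,\dot x)=F_2(x,\dot x)=0$ form an implicit differential equation, whose two velocities merge on the curve $y=0$. The branching point of Theorem 4 is a folded node of this equation, in the sense of [10]. The associated funnel of solutions is familiar from the theory of canards [11]. What has to be established for (1.2) is that such a node is compatible with convexity and (1.3), and that the projection actually selects the solutions in the funnel. The latter requires the multipliers to stay positive, which is the meaning of the condition $r_1<\rho<r_2$.

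The convergence estimates of [1] are differential inequalities that apply to each trajectory separately, so our examples do not contradict them. They show that (1.2) need not define a semiflow, even under (1.3).

Theorem 3 does not cover its borderline cases or points with affinely dependent gradients. We also leave open whether, for almost all problems with $m\ge3$, the starting points with more than one trajectory form a set of measure zero.

## Appendix 1

We shall use the following observation twice.

**Lemma.** *Let $\mathcal J$ be a family of index sets, and consider a closed segment in $\Omega$. Suppose that $v$ is represented at each point of the segment by a member of $\mathcal J$. Suppose also that, for each non-empty $J\in\mathcal J$, the function $y_J$ is defined and has no zeros on the segment. Then $v$ is Lipschitz on the segment. At almost every point, its derivative along the segment equals that of some $v_J$, $J\in\mathcal J$, representing it there.*

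**Proof.** The points at which a given $J$ represents $v$ form a closed subset of the segment, near which $v_J$ is continuously differentiable. Any sequence tending to a point $x$ of the segment has a subsequence in one of these finitely many closed sets, and that set contains $x$. Hence the difference quotients of $v$ at $x$ are bounded, and their limits are derivatives of functions $v_J$ representing $v$ at $x$. These derivatives are uniformly bounded on the segment, and both assertions follow. ∎

**Proof of Theorem 1.** Denote the point by $x_*$ and put $v_*=v(x_*)$. If $v_*=0$, then $x_*$ solves (1.1), by (2.2). Inequality (2.3) then forces every trajectory from $x_*$ to be constant.

Assume (a) and (b). Near $x_*$ we have $I(x)\subseteq I(x_*)$. By (a), $v$ is represented there by the empty set or by sets $J\subseteq I(x_*)$ whose gradients are affinely independent at $x_*$.

For each such non-empty $J$, the spheres at $x_*$ have the common point $v_*$, so $y_J(x_*)\ge0$. If $y_J(x_*)=0$, then $v_*=a_J(x_*)$. In that case (2.6) and (b) give

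$$\langle\nabla y_J(x_*),v_*\rangle=2\Big(|v_*|^2-\sum c_i\langle\nabla^2g_i(x_*)v_*,v_*\rangle\Big)\ne0.\tag{A1.1}$$

Let $x(t)$ and $z(t)$ be two trajectories from $x_*$. Since $v$ is continuous, all points of the segment $[x(t),z(t)]$ have the form $x_*+tv_*+o(t)$, uniformly. By (A1.1), there is a $\kappa>0$ such that, for small $t>0$, each $y_J$ is either negative on the whole segment or at least $\kappa t$ on it. The Lemma and (2.9) now give, for $\delta=x-z$,

$$|\dot\delta|\le Ct^{-1/2}|\delta|.$$

Thus $|\delta(t)|\le|\delta(\tau)|\exp(2C\sqrt t)$ for small $0<\tau<t$. Letting $\tau\to0$, we obtain $\delta(t)=0$. ∎

**Proof of Theorem 2.** If $I(x)$ has at most one element, (a) is trivial. Moreover, (2.10) would then make the active ball a single point, contrary to the strict feasibility of (2.1). This settles case 1.

In cases 2 and 3, the differences of the gradients are constant, so (a) holds. Also $\sum c_i\nabla^2g_i=\nabla^2g_1$. The last equation in (2.10) is therefore impossible for $v\ne0$.

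For the final assertion, write $\tilde f,\tilde g_i$ for the perturbed data. Only points with $I(x)=\{1,2\}$ and $v\ne0$ need be considered.

If (a) fails at $x$, then $\nabla\tilde g_1(x)=\nabla\tilde g_2(x)$. Since both constraints are active in (2.1), we also have $\tilde g_1(x)=\tilde g_2(x)$. The $n+1$ coefficients of $\ell_1-\ell_2$ are then a $C^1$ function of $x\in\mathbb R^n$. Such coefficients form a null set.

Suppose that (b) fails. Fix $\nabla\ell_1$ and $\nabla\ell_2$, and put $q=\sum c_i\nabla\tilde g_i(x)$ and $H=\sum c_i\nabla^2g_i(x)$, where $c_2=1-c_1$. By (2.10),

$$\langle Hq,q\rangle>0,\qquad \alpha=|q|^2/\langle Hq,q\rangle,\qquad v=-\alpha q.$$

The two active constraints determine $\ell_1(0)$ and $\ell_2(0)$ in terms of $(x,c_1)$. The optimality conditions give

$$\nabla\tilde f(x)=(1+p_1+p_2)q-p_1\nabla\tilde g_1(x)-p_2\nabla\tilde g_2(x)=\sigma\nabla\tilde g_1(x)+(1-\sigma)\nabla\tilde g_2(x)$$

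for some real $\sigma$. Consequently $(\alpha,\ell_1(0),\ell_2(0),\nabla\ell_0)\in\mathbb R^{n+3}$ is a $C^1$ function of $(x,c_1,\sigma)$, which ranges over an open subset of $\mathbb R^{n+2}$. Restoring the remaining coefficients as variables, we see that the exceptional parameters lie in a $C^1$ image of an open set of lower dimension. This is again a null set. ∎

## Appendix 2

**Proof of Theorem 3, part 1.** For $x$ near $x_*$, the vector $\nabla f+a+b$ belongs to $T$. The system

$$\sum_{i\in I}p_iN_i=-(\nabla f+a+b),\qquad \sum_{i\in I}p_i=s-1\tag{A2.1}$$

therefore has a unique solution $p(x,s)$, continuous in $(x,s)$. This solution is positive for $x=x_*$ and $s_1<s<s_2$.

Suppose that $x$ is close to $x_*$, that $y(x)>0$, and that $s=|b|/\sqrt y$ is close to $|b'|/\rho\in(s_1,s_2)$. Then $v_I=a+b/s$ and $p(x,s)$, extended by zeros, satisfy (2.2). Indeed, (A2.1) gives stationarity, (2.5) shows that the constraints in $I$ are active, and the others are inactive by continuity. At all such points, therefore, $v=v_I$.

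Substitute $x=x_*+tv_*+t^2X$. By (S2),

$$a(x)=v_*+tA(t,X),\qquad b(x)=tB(t,X),\qquad y(x)=t^2Y(t,X),$$

where $A,B,Y$ are smooth and

$$A(0,X)=a',\qquad B(0,X)=b',\qquad Y(0,X)=\langle\nabla y,X\rangle+\tfrac12\langle\nabla^2y\,v_*,v_*\rangle.$$

For either sign of $t$, we have $\sqrt y\,b/|b|=t\sqrt Y\,B/|B|$. With $\tau=\ln|t|$, the equation $\dot x=v_I(x)$ becomes the autonomous system

$$\frac{dt}{d\tau}=t,\qquad \frac{dX}{d\tau}=-2X+A+\sqrt Y\,\frac{B}{|B|}.\tag{A2.2}$$

Put $X_*=(a'+\rho\nu)/2$. Then $Y(0,X_*)=\gamma+\beta\rho=\rho^2>0$. Thus (A2.2) is smooth near $(0,X_*)$, and this point is an equilibrium.

The linearization is block triangular, with diagonal blocks $1$ and $-2\,\mathrm{Id}+\nu\nabla y^\top/(2\rho)$. Its eigenvalues are $1$, then $-2$ with multiplicity $n-1$, and finally $\beta/\rho-2>0$, with eigenvector $(0,\nu)$.

We apply the unstable manifold theorem [12, Ch. IX]. At a hyperbolic equilibrium of a smooth system, it provides a smooth local manifold of solutions tending to the equilibrium as $\tau\to-\infty$. This manifold is tangent to the invariant subspace of the eigenvalues with positive real part.

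Here the manifold is two-dimensional. The coordinate $t$ does not vanish identically on its tangent plane, since $dt$ is a left eigenvector for the eigenvalue $1$. It can therefore be parametrized as $X=X(t,\kappa)$, with $X(0,0)=X_*$ and $\partial_\kappa X(0,0)=\nu$.

On a sufficiently small part of the manifold, $|b|/\sqrt y=|B|/\sqrt Y$ is close to $|b'|/\rho$, so that $v_I=v$. Each of its orbits with $t\ne0$ thus gives a solution of $\dot x=v(x)$ that tends to $x_*$ as $t\to0$. The orbits with $t>0$ give a continuum of trajectories starting at $x_*$, no two of which agree at any small $t>0$. Those with $t<0$ give trajectories arriving at $x_*$.

Finally, the map $(t,\kappa)\mapsto x$ has derivatives $v_*+o(1)$ and $t^2(\nu+o(1))$. We have $v_*\neq0$ by (S4), while $\langle\nabla y,v_*\rangle=0\ne\langle\nabla y,\nu\rangle$. The map is therefore an immersion for small $(t,\kappa)$ with $t\ne0$, and it gives the surfaces $\Sigma^\pm$.

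**Proof of Theorem 3, part 2.** Let $x$ be near $x_*$, let $p$ be a multiplier at $x$, and put $w=v-a$. By (2.7), $Pw=b/s$. By (S3), there are two possibilities.

(i) All the $p_i$, $i\in I$, are positive. Then $w=b/s$ and $|w|^2=y$.

(ii) Exactly one of them, $p_j$, vanishes, and $p$ is near an end of the segment of multipliers at $x_*$. Since $c_j\ne0$, the vectors $N_i$, $i\ne j$, form a basis of $T$. The corresponding constraints are active, so (2.5) gives $|w-Pw|\le C(|y|+|w|^2)$. As $w\to0$ when $x\to x_*$,

$$|w-Pw|\le C(|y|+|b|^2).$$

Multiplying (2.5) by $c_i$ and summing gives $|w|^2-y=2c_jF_j(x,v)$. Hence $y\ge|w|^2$ near the end $s_1$, and $y\le|w|^2$ near the end $s_2$. In this case $v$ is represented by $I\setminus\{j\}$. The squared radius for that set is positive at $x_*$, because the $N_i$, $i\ne j$, are linearly independent.

Now let $x=x_*+tv_*+o(t)$ with $t>0$, and put $Y=y(x)/t^2$. Then $b=tb'+o(t)$ and $y=o(t)$, so in both cases $w=tb'/s+o(t)$. Let $R(Y)$ be the point of $[r_1,r_2]$ nearest to $\sqrt{\max(Y,0)}$. The relations between $y$ and $|w|^2$ in (i) and (ii) combine to give

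$$w=tR(Y)\nu+o(t).\tag{A2.3}$$

The function $\langle\nabla y,a\rangle$ vanishes at $x_*$ and has derivative $2\gamma$ in the direction $v_*$. Along any trajectory from $x_*$, it follows that

$$\dot y=2t[\gamma+\beta R(Y)]+o(t).$$

In particular, $Y$ is bounded as $t\to0$, and

$$t\dot Y=2\Psi(Y)+o(1),\qquad \Psi(Y)=\gamma+\beta R(Y)-Y.\tag{A2.4}$$

At a zero of $\Psi$, each one-sided derivative equals either $-1$ or $\beta/(2\rho)-1$, where $\rho\in[r_1,r_2]$ is a root of (3.2). By hypothesis, all these derivatives are negative. Hence $\Psi$ has a single zero $Y_*$, and is positive to its left and negative to its right.

It follows that $Y(t)\to Y_*$. Otherwise, at some sufficiently small time, $Y$ would be a fixed distance from $Y_*$. By (A2.4), it would then move away from $Y_*$ without bound as $\ln t\to-\infty$.

Let $x(t)$ and $z(t)$ be two trajectories from $x_*$, and put $\delta=x-z$. By (A2.3), both equal $x_*+tv_*+O(t^2)$, so $\delta=O(t^2)$. Consequently $y/t^2\to Y_*$ uniformly on the segment $[x(t),z(t)]$.

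If $Y_*\notin[r_1^2,r_2^2]$, case (i) does not occur on this segment for small $t$. The Lemma gives $|\dot\delta|\le C|\delta|$, and so $\delta=0$.

Otherwise, $\rho=\sqrt{Y_*}$ is a root of (3.2) and $\beta/\rho<2$. The Lemma and (2.9) give

$$t\dot\delta=\theta(t)\,\frac{\langle\nabla y,\delta\rangle}{2\rho}\,\nu+o(1)|\delta|,\qquad 0\le\theta(t)\le1.$$

Use the norm $\|\delta\|=|\langle\nabla y,\delta\rangle|+\kappa|\delta|$, with $\kappa>0$ fixed. For almost all small $t$,

$$t\frac{d}{dt}\|\delta\|\le\Big(\frac{\max(\beta,0)}{\rho}+\frac{\kappa}{2\rho}+o(1)\Big)\|\delta\|.$$

For small $\kappa$, the coefficient is eventually bounded by some $\mu<2$. Then $t^{-\mu}\|\delta\|$ is non-increasing, and it tends to zero as $t\to0$. Thus $\delta=0$ for small $t$. ∎

**Proof of Theorem 4.** The assertions about strong convexity and the $L_i$ follow from the Hessians. On the line $g_1=0$,

$$G=\tfrac53x_1^2-\tfrac{11}2x_1+\tfrac{19}4>0,$$

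so this line does not meet the convex set $\{g_2\le0\}$. Since $g_1(0)=-3$ and $g_2(0)=4\varepsilon-3<0$, the inequality $g_1<0$ holds throughout that set.

Take $x_*=0$ and $v_*=(1,1)$. Then $F_1(0,v_*)=F_2(0,v_*)=0$, and

$$\nabla g_1+v_*=(4,0),\qquad \nabla g_2+v_*=(4-4\varepsilon,0),\qquad \nabla f+v_*=(4\varepsilon-8,0).$$

Thus $v(0)=v_*$, and the multipliers form the segment $p\ge0$, $p_1+(1-\varepsilon)p_2=2-\varepsilon$. Conditions (S1) and (S3) hold, with

$$s_1=3-\varepsilon,\qquad s_2=3+\frac{\varepsilon}{1-\varepsilon}.$$

The affine combinations of $g_1,g_2$ are the functions $G+\lambda E$, where $E=g_1-G$. Formula (2.4) gives

$$\lambda=\frac{E-\langle\nabla G,\nabla E\rangle}{|\nabla E|^2},\qquad a=-\nabla G-\lambda\nabla E,\qquad y=|\nabla G|^2-2G-\lambda^2|\nabla E|^2.$$

On the line $x=(t,t)$,

$$G=(1-t)^2,\quad \nabla G=\big(-1+\tfrac{11}6t,\,-1+\tfrac16t\big),\quad E=-(2-t)^2,\quad \nabla E=\big(4-\tfrac{11}6t,\,-\tfrac16t\big).$$

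Therefore

$$\lambda=-\tfrac13t+O(t^2),\qquad a=\big(1-\tfrac12t,\ 1-\tfrac16t\big)+O(t^2),\qquad y=-\tfrac7{18}t^2+O(t^3).$$

This verifies (S2). From (2.6), $\nabla y(0)=(-5/3,\,5/3)$.

Next, $b=P(\nabla g_1-\nabla f)$. On the same line, a unit normal to $\nabla E$ is $(t/24,1)+O(t^2)$, and

$$\nabla g_1-\nabla f=\big(12-4\varepsilon+O(t),\ \varepsilon t/6\big).$$

Hence $b'=(0,1/2)$, and (S4) holds. From (3.1),

$$\beta=\tfrac56,\qquad 2\gamma=\tfrac59-\tfrac79=-\tfrac29.$$

The roots of (3.2) are $1/6$ and $2/3$. For $\rho=1/6$ we have $\rho<\beta/2$ and $|b'|/\rho=3\in(s_1,s_2)$. Part 1 of Theorem 3 applies, and in the plane the surfaces $\Sigma^\pm$ are open sets. A trajectory from any point of $\Sigma^-$ can reach the origin and continue along any of a continuum of branches. ∎

**Proof of Theorem 5.** Let $e_k$ be the coordinate vectors. For the data (3.4), conditions (2.2) hold at the origin with $v_*=e_1+e_2$, all three constraints being active. The multipliers are given by

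$$p\ge0,\qquad p_1+(1-\varepsilon)p_2=2-\varepsilon,\qquad p_3=1.$$

Thus $s_1=4-\varepsilon$ and $s_2=4+\varepsilon/(1-\varepsilon)$.

Denote the planar functions of the previous proof by $y^0$ and $a^0$. Since $g_3-g_1=x_3$, formula (2.4) gives

$$y=y^0(x_1,x_2)-x_3^2,\qquad a=(a^0(x_1,x_2),-x_3,0,\dots,0).$$

The calculation of $b'$ is as before, with $16-4\varepsilon$ in place of $12-4\varepsilon$, and gives $b'=\tfrac23e_2$. Hence $\beta$ and $\gamma$ are unchanged. The origin is a simple point of tangency, and $\rho=1/6$ satisfies $|b'|/\rho=4\in(s_1,s_2)$.

Consider the map into $\mathbb R^n$ defined by

$$\Gamma(x)=\big(y,\ \langle\nabla y,a\rangle,\ \langle b,e_2\rangle,\ \langle b,e_4\rangle,\dots,\langle b,e_n\rangle\big).$$

It vanishes at the origin. There, the gradients of its first two components lie in the plane of $e_1,e_2$. They are independent, because $\nabla y\ne0$ and their scalar products with $v_*$ are $0$ and $2\gamma\ne0$. The derivatives of the remaining components with respect to $x_3,\dots,x_n$ form the diagonal matrix

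$$\tfrac{\varepsilon}{6}\operatorname{diag}(1,-1,\dots,-1).$$

So $D\Gamma(0)$ is invertible.

Now perturb the data, absorbing $\alpha$ into them. By (2.4) and (2.6), a perturbation that is small in $C^3$ changes $\Gamma$ by a small amount in $C^1$ near the origin. By the inverse function theorem, the perturbed map has a zero $x_*$ close to the origin, and $g(x_*)<0$. The subspace $T^\perp$ is close to the span of $e_2,e_4,\dots,e_n$, so $\Gamma(x_*)=0$ implies $b(x_*)=0$.

The line $s\mapsto p(x_*,s)$ defined by (A2.1) is close to the unperturbed one. It therefore meets the non-negative orthant in a segment with property (S3). Since $y(x_*)=0$, conditions (2.2) hold with $v(x_*)=a(x_*)$ and all three constraints active.

The quantities $b',\beta,\gamma,s_1,s_2$ are close to their unperturbed values. Thus $x_*$ is a simple point of tangency, and the simple root $1/6$ of (3.2) moves to a root that still satisfies $r_1<\rho<r_2$ and $\rho<\beta/2$. By Theorem 3, $x_*$ is a branching point. ∎
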